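# QUADRATIC LOSSES ARE SPECIAL: THE PRICE OF PER-PROBLEM OPTIMAL RATES IN STOCHASTIC OPTIMIZATION IS $\kappa^{1/\sqrt2}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On every quadratic problem, SGD with a "constant and cut" learning rate schedule attains that problem's own statistical rate, up to logarithms of the condition number $\kappa$. It needs no knowledge of the shape of the Hessian or of the noise. We ask whether any schedule, or any algorithm, can do this on every smooth strongly convex problem.

The answer is no, and we determine the loss up to a constant factor. For Gaussian gradient noise whose covariance may depend on the query point, matching the statistical rate of $n$ samples takes $\Theta(\kappa^{1/\sqrt2}n)$ stochastic gradients. The upper bound comes from an accelerated method that calls itself to remove noise from its momentum. The lower bound holds for all randomized adaptive algorithms. Even when the covariance is constant, every algorithm loses a factor $\Omega(\sqrt\kappa)$, and the final iterate of SGD loses a factor $\Omega(\kappa)$.

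## 1 INTRODUCTION

Guarantees for stochastic optimization come in two kinds. Worst case guarantees hold for all smooth, $\mu$-strongly convex objectives. They give error $\mathrm{tr}(\Sigma)/(\mu T)$ after $T$ steps, where $\Sigma$ is the noise covariance. Per-problem guarantees account for the fact that noise in a sharply curved direction does little harm. For a quadratic with Hessian $H$ they give $\mathrm{tr}(H^{-1}\Sigma)/T$, which can be $\kappa$ times smaller.

The paper *Rethinking Learning Rate Schedules for Stochastic Optimization* (henceforth RLS; see also Ge et al., 2019) shows that this factor separates the schedules of theory from those of practice. On quadratics, polynomial decay loses the factor $\kappa$, while cutting the learning rate geometrically loses only logarithms. RLS leaves open the extension to general convex problems and asks whether quadratics are special.

The question can be made precise. Every convex objective has a statistical rate $\mathcal R_n$. Up to constants, it is the error that remains after $n$ samples when the objective is known except for a small linear term (Section 3). For linear regression, $\mathcal R_n=\sigma^2d/(2n)$. We say that an algorithm has *overhead* $P$ if it needs $Pn$ stochastic gradients to reach error of order $\mathcal R_n$. Worst case theory gives overhead $O(\kappa)$. The quadratic case suggests that a logarithm might be possible.

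Our main result is that the optimal overhead is $\Theta(\kappa^{1/\sqrt2})$, where $1/\sqrt2\approx0.707$. In detail:

- Learning rate schedules do not improve on the worst case theory. On one simple non-quadratic problem, the final iterate of SGD has overhead $\Omega(\kappa)$ for every schedule with learning rates at most $1/\mu$.
- A single algorithm has overhead $O(\kappa^{1/\sqrt2})$ on every smooth strongly convex problem, in every dimension. It knows nothing about the noise.
- No algorithm has smaller overhead, however it adapts, preconditions or averages.
- Even for additive, isotropic noise of known variance, every algorithm has overhead $\Omega(\sqrt\kappa)$. The empirical risk minimizer has constant overhead in this setting.

The exponent has the same origin in both bounds. An accelerated method takes about $\sqrt\kappa$ steps. At each step it can reduce the noise by averaging $bn$ samples. It can remove the remaining noise by solving an auxiliary problem of the same kind, with condition number $\sqrt\kappa/b$. This gives
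$$P(\kappa)\approx\sqrt\kappa\,\min_b\big(b+P(\sqrt\kappa/b)\big),\tag{1}$$
and $P(\kappa)=\kappa^\alpha$ balances (1) when $\alpha^2=1/2$.

**Paper organization**: Section 2 discusses earlier work and Section 3 defines the model. Section 4 treats learning rate schedules. Section 5 gives the main upper and lower bounds, and Section 6 discusses their scope. All proofs are in the appendices.

## 2 RELATED WORK

**Related efforts on schedules:** Pan et al. (2022) and Wu et al. (2022) refine the per-problem analysis of decaying schedules for least squares. For general convex functions, sharp results on the final iterate concern the worst case (Jain et al., 2019; Grimmer & Shen, 2026). RLS suggests the gradient norm as a route beyond quadratics, and under that criterion the noise term indeed depends only logarithmically on $\kappa$ (Allen-Zhu, 2018; Foster et al., 2019). Those bounds see the noise only through $\mathrm{tr}(\Sigma)$. They therefore do not give the rate $\sigma^2d/T$ for the function value.

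**Related efforts on per-problem rates:** Averaged SGD is asymptotically efficient on a fixed, sufficiently smooth problem (Polyak & Juditsky, 1992; Duchi & Ruan, 2021). In that limit the objective is effectively quadratic. Zhu et al. (2016) define a non-asymptotic local minimax complexity for individual convex functions, and attain it up to logarithms in one dimension. They use a single hardest alternative. We use a random linear perturbation, which recovers the dimension factor in $\sigma^2d/T$.

Variance-reduced methods have finite-sample per-problem guarantees (Frostig et al., 2015; Jiang & Pananjady, 2026). They evaluate one sample at several points, which the oracle of RLS does not allow. With one gradient per sample and no higher-order smoothness, we know of no earlier overhead polynomially below $\kappa$, and of no polynomial lower bound.

**Related techniques:** Acceleration can accumulate gradient errors (Devolder et al., 2014). It does not do so when the errors are small relative to a known feasible set (d'Aspremont, 2008). Our algorithm uses a dilated copy of the unknown objective in place of that set. The form of its subproblem guarantee follows Monteiro & Svaiter (2013) and gradient sliding (Lan, 2016).

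Our lower bounds build on chains of hidden directions (Nemirovsky & Yudin, 1983), with smoothing and random rotation (Guzmán & Nemirovski, 2015; Woodworth & Srebro, 2016). Placing noise at the end of a chain follows Arjevani et al. (2023), and the change of measure for a planted vector follows Simchowitz et al. (2018). The new ingredient is a tree of chains, each concealing the curvature that makes its parent's noise statistically harmless. The drift exploited in Theorem 3 is the known bias of SGD on non-quadratic objectives (Dieuleveut et al., 2020).

## 3 PROBLEM SETUP

**Notation**: $\|\cdot\|$ is the Euclidean norm and $\|x\|_A^2=x^\top Ax$. The letters $c,C$ denote positive universal constants.

We minimize an $L$-smooth, $\mu$-strongly convex function $f:\mathbb R^d\to\mathbb R$ with minimizer $w^*$. Its condition number is $\kappa=L/\mu$. A query at $w$ returns $\nabla f(w)+e$, where, given the past, $e\sim N(0,\Sigma(w))$. The measurable map $\Sigma(\cdot)$ takes values in a bounded set $\mathcal S$ of covariance matrices. The noise is *additive* if $\mathcal S$ has one element.

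An algorithm knows $L$, $\mu$, $d$ and a starting point $w_0$. It may choose its queries and its output by any randomized rule. SGD is the special case $w_t=w_{t-1}-\eta_t(\nabla f(w_{t-1})+e_t)$.

For real $n>0$, define the **statistical rate** of the problem by
$$\mathcal R_n=\sup_{\Sigma\in\mathcal S}\ \mathbb E_{\xi\sim N(0,\Sigma/n)}\,\psi(\xi),\qquad \psi(\xi)=\max_w\big\{\langle\xi,w^*-w\rangle-f(w)+f(w^*)\big\}.$$
For a quadratic, $\mathcal R_n=\sup_\Sigma\mathrm{tr}(H^{-1}\Sigma)/(2n)$. In the model $\Sigma=\sigma^2H$ of RLS, this is $\sigma^2d/(2n)$. The following elementary facts justify the definition in general.

**Proposition 1.**

1. *For $t\ge1$, $\mathcal R_{tn}\le\mathcal R_n/\sqrt t$. Also, $\mathrm{tr}(\Sigma)\le2Ln\mathcal R_n$ for every $\Sigma\in\mathcal S$.*
2. *Let the noise be additive and let $f$ be known. Suppose the objective is $f+\langle v,\cdot\rangle$ with $v\sim N(0,\Sigma/n)$. The least expected error achievable with $n$ queries lies between $(1-2^{-1/2})\mathcal R_n$ and $\mathcal R_n$.*
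3. *Let the noise be additive and let $\bar e$ be the mean of $4n$ noise samples. The empirical risk minimizer $\arg\min_w\{f(w)+\langle\bar e,w\rangle\}$ has expected error at most $\mathcal R_n$.*

Call a problem **$(n,\varepsilon)$-normalized** if $f(w_0)-f(w^*)\le1$ and $\mathcal R_n\le\varepsilon$. The first condition only fixes the units. The **overhead** of an algorithm is $T/n$, where $T$ is the number of queries it needs to reach expected error below $1/4$ on all $(n,1/100)$-normalized problems with condition number $\kappa$. By Proposition 1(1), the worst case rate $O(\mathrm{tr}(\Sigma)/(\mu T))$ (Ghadimi & Lan, 2013) gives overhead $O(\kappa)$.

## 4 LEARNING RATE SCHEDULES ON QUADRATIC VS GENERAL OBJECTIVES

### 4.1 NEAR OPTIMALITY ON QUADRATICS

For comparison, we first record that the argument of RLS extends to our noise model.

**Proposition 2.** *Let $f$ be quadratic. Run SGD for $K$ phases of $m\ge2^{K-1}$ steps each, with learning rate $2^{K-\ell}/(Lm)$ in phase $\ell$. With $T=Km$,*
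$$\mathbb Ef(w_T)-f(w^*)\le e^{-2^K/\kappa}\,(f(w_0)-f(w^*))+4K^2\,\mathcal R_T.$$

Thus constant and cut has overhead $O(\log^2\kappa)$ on quadratics once $n\ge\kappa$.

### 4.2 SUBOPTIMALITY BEYOND QUADRATICS

This guarantee fails for general objectives. A large learning rate keeps the iterate on the steep sides of a valley. There, the gradient along the valley can lead away from the minimizer.

**Theorem 3.** *Let $\kappa\ge2000$, $\varepsilon\in(0,1]$ and $n\ge C/\varepsilon^2$. There is an $(n,\varepsilon)$-normalized problem with condition number $\kappa$ and additive noise on which the following holds. For every $T\le c\,\varepsilon^2\kappa n$ and every fixed sequence $\eta_t\in[0,1/\mu]$, SGD has $\mathbb Ef(w_T)-f(w^*)\ge1/4$.*

## 5 THE OPTIMAL OVERHEAD FOR GENERAL ALGORITHMS

### 5.1 UPPER BOUND

**Theorem 4.** *There is an algorithm that, given $L$, $\mu$, $w_0$ and integers $n,J\ge1$, makes at most $C\kappa^{1/\sqrt2}nJ$ queries. On every problem, its output satisfies*
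$$\mathbb Ef(\widehat w)-f(w^*)\le(3/4)^J\,(f(w_0)-f(w^*))+2\mathcal R_n.$$

The algorithm is given in Appendix B. It is an accelerated method whose momentum update is penalized by $z\mapsto f(\beta z)$, with the origin at the current solution and $\beta$ small. The penalty absorbs noise in the directions where $f$ is curved. Each update is then a better conditioned problem about $f$, which is solved recursively. All updates are linear with fixed coefficients, and the method stores $O(1+\log\log(4\kappa))$ vectors.

### 5.2 LOWER BOUNDS

**Theorem 5.** *Let $\kappa\ge2000$, $\varepsilon\in(0,1]$ and $n\ge1$. There are a dimension $d$ and a distribution over $(n,\varepsilon)$-normalized problems with condition number $\kappa$ such that every algorithm making at most $c\,\varepsilon^2\kappa^{1/\sqrt2}n$ queries has expected error at least $1/4$.*

Theorem 4 with $J=6$ and Theorem 5 with $\varepsilon=1/100$ show that **the optimal overhead is $\Theta(\kappa^{1/\sqrt2})$, for every $n$.** The loss multiplies $n$, so it is not a burn-in cost.

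The loss comes from not knowing the geometry. Each hard problem has a fixed preconditioner with which averaged SGD reaches error $O(\varepsilon)$ in $n+\kappa/\varepsilon$ steps (Remark 10).

A polynomial loss remains under the simplest noise model.

**Theorem 6.** *Theorem 5 holds with additive noise, whose covariance is a known multiple of the identity, if the query budget is replaced by $c\,\varepsilon^2\sqrt\kappa\,n$.*

## 6 CONCLUSIONS AND DISCUSSION

On quadratics, a geometric schedule gives nearly all the statistical benefit of an ideal preconditioner. On general strongly convex problems no method does, and the optimal loss in sample size is $\kappa^{1/\sqrt2}$.

**How far do the lower bounds reach?** The hard problems are high-dimensional and depend on $n$. Their curvature changes on the scale of the statistical error. They are therefore consistent with asymptotic efficiency on a fixed problem, and with better bounds under higher-order smoothness. They also rely on each sample giving only one gradient.

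**What is the exponent for additive noise?** Theorem 5 uses a covariance that depends on the query point. For additive noise we prove only that the exponent lies in $[1/2,1/\sqrt2]$. Determining it remains open.

## REFERENCES

- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
- A. d'Aspremont. Smooth optimization with approximate gradient. SIAM J. Optim., 2008.
- O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.
- A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. Ann. Statist., 2020.
- J. Duchi, F. Ruan. Asymptotic optimality in stochastic optimization. Ann. Statist., 2021.
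- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.
- R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.
- R. Ge, S. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule. NeurIPS, 2019.
- S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II. SIAM J. Optim., 2013.
- B. Grimmer, Q. Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.
- P. Jain, D. Nagaraj, P. Netrapalli. Making the last iterate of SGD information theoretically optimal. COLT, 2019.
- L. Jiang, A. Pananjady. Instance-optimal stochastic convex optimization. arXiv:2603.25657, 2026.
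- G. Lan. An optimal method for stochastic composite optimization. Math. Program., 2012.
- G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.
- R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization. SIAM J. Optim., 2013.
- A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- R. Pan, H. Ye, T. Zhang. Eigencurve. ICLR, 2022.
- B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.
- RLS. Rethinking learning rate schedules for stochastic optimization. Manuscript.
- M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- J. Wu, D. Zou, V. Braverman, Q. Gu, S. Kakade. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. ICML, 2022.
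- Y. Zhu, S. Chatterjee, J. Duchi, J. Lafferty. Local minimax complexity of stochastic convex optimization. NeurIPS, 2016.

## A PROOFS OF RESULTS IN SECTIONS 3 AND 4

*Proof of Proposition 1.* (1) The function $\psi$ is convex with $\psi(0)=0$, so $\psi(\xi/\sqrt t)\le\psi(\xi)/\sqrt t$. Smoothness of $f$ gives $\psi(\xi)\ge\|\xi\|^2/(2L)$.

(2) Each query reveals exactly $v+e_i$. The posterior mean $\hat v$ of $v$ has law $N(0,\Sigma/(2n))$, and the best output minimizes $f+\langle\hat v,\cdot\rangle$. For any centered $\xi$,
$$\mathbb E\psi(\xi)=f(w^*)-\mathbb E\min_w\{f(w)+\langle\xi,w\rangle\}.\tag{2}$$
The least expected error is therefore $\mathcal R_n-\mathcal R_{2n}$. Now apply part (1).

(3) The minimizer $\hat w$ satisfies
$$f(\hat w)-f(w^*)\le\langle\bar e,w^*-\hat w\rangle\le\tfrac12\big(\psi(2\bar e)+f(\hat w)-f(w^*)\big),$$
and $2\bar e\sim N(0,\Sigma/n)$. $\square$

*Proof of Proposition 2.* Put $\Pi_t=\prod_{t<s\le T}(I-\eta_sH)$. Then
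$$w_T-w^*=\Pi_0(w_0-w^*)-\sum_t\eta_t\Pi_te_t,$$
and cross terms vanish in expectation. The first phase alone contracts the initial error by $e^{-2^K/\kappa}$.

The $t$-th noise term contributes at most $\eta_t^2\|H\Pi_t\|^2\,T\mathcal R_T$, and $\|H\Pi_t\|\le\min\{L,1/\sum_{s>t}\eta_s\}$. In the last phase, $\eta_tL=1/m$. In earlier phases, $\sum_{s>t}\eta_s\ge m\eta_t/2$. Hence $\eta_t\|H\Pi_t\|\le2/m$ for all $t$. Summing over $t$ gives the claim. $\square$

**Conventions for the lower bounds.** Set $n'=\varepsilon^2n/49$ and $w_0=0$. By Proposition 1(1), $\mathcal R_{n'}\le7$ implies $\mathcal R_n\le\varepsilon$.

To bound $\mathcal R_{n'}$ we use the following *truncation* of $Z\sim N(0,I_m/m)$. If $\|Z\|\le2$, let $Z'$ be the projection of $Z$ onto a given subspace of fixed codimension. Otherwise let $Z'=0$. Then
$$\|Z'\|\le2,\qquad\mathbb E\|Z-Z'\|^2\to0\quad\text{as }m\to\infty.\tag{3}$$

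*Proof of Theorem 3.* Let $R=\sqrt{\kappa/3}$ and $\mu=R^{-2}$. Write $w=(x,y)\in\mathbb R\times\mathbb R^m$, with $m$ large. Let $s(y)=\sqrt{1+\|y\|^2}$, and define $h$ by $h(0)=0$ and $h'(a)=\min\{1,\max\{0,a\}\}$. Set
$$f(x,y)=h\big(s(y)+3x/R-4\big)+\tfrac\mu2\big((x-R)^2+\|y\|^2\big).$$
This function is $\mu$-strongly convex and $3$-smooth. Its minimum is $f(R,0)=0$, and $f(0,0)=1/2$. The noise acts on $y$ only, with covariance $n'I_m/(4m)$.

Since $h(a)\ge a-1/2$, minimizing over $x$ gives
$$f(x,y)\ge s(y)-6+\tfrac\mu2\|y\|^2.\tag{4}$$
Apply (2) with $\xi=Z/2$. The term $\langle Z'/2,y\rangle$ is absorbed by $s(y)$, so $\mathcal R_{n'}\le6+\mathbb E\|Z-Z'\|^2/(8\mu)\le7$.

One SGD step gives $x^+=(1-\eta\mu)x+\eta\mu R(1-3h')$. Hence $x$ stays in $[-2R,R]$, and so $h'=1$ whenever $\|y\|>11$. For the potential $\Phi=Rx-s(y)$, direct calculation gives
$$-\langle\nabla\Phi,\nabla f\rangle\le1-2h'-\mu\Phi.$$
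Let $B=s(y^+)-s(y)-\langle\nabla s(y),y^+-y\rangle\ge0$. Conditionally on the current iterate,
$$\mathbb E\Phi^+\le(1-\eta\mu)\Phi+\eta(1-2h')-\mathbb EB.\tag{5}$$

If $\|y\|>11$, the last two terms of (5) are nonpositive. Suppose $\|y\|\le11$. The function $s$ is convex, and strongly convex on the ball of radius $12$, so $B\ge c\min\{\|y^+-y\|^2,\|y^+-y\|\}$. By symmetry and concentration of the noise, $\|y^+-y\|\ge\eta\sqrt{n'}/4$ with probability at least $1/4$. The last two terms of (5) are therefore at most
$$\eta-c\min\{\eta^2n',\eta\sqrt{n'}\}\le C/n',$$
once $n'$ exceeds a universal constant.

Since $\Phi_0<0$, induction gives $\mathbb E\Phi_T\le CT/n'$. Suppose $\mathbb Ef(w_T)<1/4$. By (4), $\mathbb Es(y_T)\le7$. For $T\le cn'R^2$ it follows that
$$\mathbb Ex_T/R\le(CT/n'+7)/R^2\le1/4.$$
Jensen's inequality then gives $\mathbb Ef(w_T)\ge\frac12(3/4)^2>1/4$, a contradiction. $\square$

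## B PROOFS OF RESULTS IN SECTION 5.1

Let $\alpha=1/\sqrt2$ and normalize $f(w^*)=0$. A quadratic has *curvature* $\lambda$ if its Hessian is $\lambda I$. The procedure below approximately minimizes $f+q$ for a known quadratic $q$, starting from $z_0$. It returns two points.

**Procedure $\mathrm{Solve}(q,z_0)$.** Let $\lambda>0$ be the curvature of $q$, and let $\chi=L/\lambda$.

If $\chi\le1/4$, let $\hat g$ be the mean of $2n$ queries at $z_0$. Return $(x,x)$, where $x$ minimizes $\langle\hat g,\cdot\rangle+q$.

Otherwise set $x_0=z_0$, $h=q-\frac\lambda4\|\cdot-z_0\|^2$, and
$$N=\lceil6\sqrt\chi\rceil,\qquad b=\lceil16\chi^{\alpha-1/2}\rceil,\qquad\beta=b^{-1/2},$$
$$a_k=\frac{2k}{N(N+1)},\qquad A_k=\sum_{i\le k}a_i,\qquad\lambda_k=\frac\lambda2(1+A_k).$$
For $k=1,\dots,N$:

1. Let $\hat g_k$ be the mean of $9bn$ queries at $y_k=(A_{k-1}x_{k-1}+a_kz_{k-1})/A_k$.
2. Let $Q_k(z)=a_k\big(\langle\hat g_k,z\rangle+h(z)\big)+\frac{\lambda_{k-1}}2\|z-z_{k-1}\|^2$. Its curvature is $\lambda_k$.
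3. Define $\tilde z_k,z_k$ by $(\beta\tilde z_k,\beta z_k)=\mathrm{Solve}\big(\tfrac3{a_k}Q_k(\cdot/\beta),\ \beta z_{k-1}\big)$.
4. Let $x_k=(A_{k-1}x_{k-1}+a_k\tilde z_k)/A_k$.

Return $(x_N,z_N)$.

**Lemma 7.** *The procedure makes at most $(2+2640\chi^\alpha)n$ queries. Let $\Delta=\frac12(f(0)+\mathcal R_n)$. For every fixed $u$ on the segment $[0,w^*]$, its output $(x,z)$ satisfies*
$$\mathbb E\Big[f(x)+q(x)-\frac\lambda4\|x-z_0\|^2+\frac\lambda2\|z-u\|^2\Big]\le f(u)+q(u)+\Delta.\tag{6}$$

*Proof.* **Number of queries.** Let $\chi>1/4$. The quadratic in step 3 has curvature $3b\lambda_k/a_k\ge\frac34\lambda bN$. The parameter $\chi'$ of the recursive call therefore satisfies
$$\chi'\le\frac{\sqrt\chi}{4b}\le\frac{\chi^{1-\alpha}}{64}.$$
In particular $\chi'\le\chi/2$, so the recursion ends. We argue by induction on its depth.

We have $N\le8\sqrt\chi$ and $9b+2\le165\chi^{\alpha-1/2}$. Since $\alpha(1-\alpha)=\alpha-1/2$, we also have $(\chi')^\alpha\le\chi^{\alpha-1/2}/16$. The number of queries is at most
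$$8\sqrt\chi\,(165+2640/16)\,\chi^{\alpha-1/2}n=2640\chi^\alpha n.$$

All updates are affine in the observed gradients, so all iterates have finite second moments.

**Base case of (6).** Write $\hat g=\nabla f(z_0)+e$. Smoothness and convexity give
$$f(x)\le f(u)+\langle\nabla f(z_0),x-u\rangle+\tfrac L2\|x-z_0\|^2.$$
The definition of $x$ gives $q(x)+\frac\lambda2\|x-u\|^2=q(u)+\langle\hat g,u-x\rangle$. Add these two relations, and use
$$\mathbb E\langle e,u-x\rangle=\mathbb E\langle e,z_0-x\rangle\le\frac{\mathbb E\|e\|^2}{2L}+\frac L2\mathbb E\|x-z_0\|^2.$$
Proposition 1(1) gives $\mathbb E\|e\|^2/(2L)\le\mathcal R_n/2\le\Delta$. Since $L\le\lambda/4$, (6) follows.

**Inductive step.** Write $g_k=\nabla f(y_k)$, $e_k=\hat g_k-g_k$, $F=f+h$ and $D_k=\frac{\lambda_k}2\|z_k-u\|^2$. Since $N\ge4$, we have $a_k\le1/2$. Hence
$$\frac{\lambda_{k-1}}2-\frac{\lambda_k}4\ge\frac\lambda{16}\ge\frac{2L}{N^2}\ge\frac{La_k^2}{2A_k}.$$

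Apply (6) to the call in step 3, conditionally on its inputs, with the point $\beta u\in[0,w^*]$. Convexity gives $f(\beta u)\le f(0)$. Multiplying by $a_k/3$ yields
$$\mathbb E\Big[a_k\big(\langle\hat g_k,\tilde z_k-u\rangle+h(\tilde z_k)-h(u)+\tfrac13f(\beta\tilde z_k)\big)+\tfrac\lambda{16}\|\tilde z_k-z_{k-1}\|^2\Big]\le\mathbb E[D_{k-1}-D_k]+\tfrac{a_k}3(f(0)+\Delta).\tag{7}$$

Next, $x_k-y_k=(a_k/A_k)(\tilde z_k-z_{k-1})$. Smoothness of $f$ and convexity of $f$ and $h$ give
$$A_kF(x_k)\le A_{k-1}F(x_{k-1})+a_k\big(f(u)+\langle g_k,\tilde z_k-u\rangle+h(\tilde z_k)\big)+\tfrac\lambda{16}\|\tilde z_k-z_{k-1}\|^2.\tag{8}$$

Finally, given the past, $3e_k/\beta\sim N(0,\Sigma(y_k)/n)$. Since $e_k$ is centered, the definition of $\psi$ gives
$$\mathbb E\langle e_k,u-\tilde z_k\rangle=\tfrac13\mathbb E\langle3e_k/\beta,\,w^*-\beta\tilde z_k\rangle\le\tfrac13\big(\mathcal R_n+\mathbb Ef(\beta\tilde z_k)\big).\tag{9}$$

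Combine (7), (8) and (9). The terms $f(\beta\tilde z_k)$ cancel, and $\frac13(f(0)+\mathcal R_n+\Delta)=\Delta$. This leaves
$$\mathbb E[A_kF(x_k)+D_k]\le\mathbb E[A_{k-1}F(x_{k-1})+D_{k-1}]+a_k(F(u)+\Delta).$$
Sum over $k$. Since $A_0=0$, $A_N=1$, $\lambda_0=\lambda/2$ and $\lambda_N=\lambda$, the result is (6). $\square$

*Proof of Theorem 4.* One round of the algorithm moves the origin to the current point and calls $\mathrm{Solve}(\frac\mu8\|\cdot\|^2,0)$. The first output $x$ becomes the next point. Here $\chi=4\kappa$, so a round makes $O(\kappa^\alpha n)$ queries.

By (6) with $u=w^*$, and strong convexity,
$$\mathbb Ef(x)\le\tfrac\mu8\|w^*\|^2+\Delta\le\tfrac34f(0)+\tfrac12\mathcal R_n.$$
Iterating for $J$ rounds proves the theorem. $\square$

## C PROOFS OF RESULTS IN SECTION 5.2

Both proofs use the fact that a weakly observed vector stays hidden.

**Lemma 8.** *Fix an integer $t\ge0$ and $\beta\in(0,1)$. Let $u$ be uniform on the unit sphere of $\mathbb R^m$. A randomized player chooses $x_0,\dots,x_t\in\mathbb R^m$ in turn. Call $x_i$ a hit if $|\langle u,x_i\rangle|>\beta\|x_i\|$.*

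*After choosing $x_i$, the player sees $\langle u,x_i\rangle$ and $\zeta_i+\xi_i$. Here $\xi_i\sim N(0,\sigma^2I_m/m)$ is fresh, $\zeta_i$ is a function of $u$ and the past, and $\|\zeta_i\|\le\Gamma$ unless one of $x_0,\dots,x_i$ is a hit.*

*If $t\Gamma^2\le\beta^2\sigma^2/4$, the probability of a hit tends to $0$ as $m\to\infty$, uniformly over players.*

*Proof.* We may set $\zeta_i=0$ from the first hit onward. Let $Q$ be the law of the experiment in which the player sees $\xi_i$ in place of $\zeta_i+\xi_i$.

Under $Q$, the player learns only adaptively chosen linear measurements of $u$. By Gram–Schmidt and rotation invariance, the coordinates of $u$ along the successive new directions have the law of its first coordinates. The tail of the beta distribution gives
$$Q(\text{hit})\le\Pr\Big(\sum_{i\le t+1}u_i^2>\beta^2\Big)\le m^{O(1)}(1-\beta^2)^{m/2}.$$

The likelihood ratio $\Lambda$ of the true law to $Q$ is a product of $t$ Gaussian likelihood ratios. Each has conditional second moment at most $e^{m\Gamma^2/\sigma^2}$, so $\mathbb E_Q\Lambda^2\le e^{\beta^2m/4}$. By Cauchy–Schwarz, the true probability of a hit is at most $m^{O(1)}e^{-\beta^2m/8}$. $\square$

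Throughout, let
$$N_1=\lfloor\sqrt{\kappa/2000}\rfloor,\qquad R=14N_1,\qquad\mu=1/(10R^2).$$
Each hard objective is built from a convex Lipschitz function $g$ by
$$f(x)=F(x)+\tfrac\mu2\|x\|^2,\qquad F(x)=\min_p\{g(p)+\tfrac12\|x-p\|^2\}.\tag{10}$$
The minimizer $p$ is the *proximal point* of $g$ at $x$, and is characterized by $x-p\in\partial g(p)$. The Moreau envelope $F$ is convex and $1$-smooth, with $\nabla F(x)=x-p$. Hence $f$ has condition number at most $1+10R^2\le\kappa$. If $g_0\le g$ is $1$-Lipschitz, then $F\ge g_0-1/2$.

### C.1 PROOF OF THEOREM 5

The construction is a tree. Each node holds a secret direction, and siblings must be found in order. A node's direction gives a weak signal buried in noise. A *wall* makes this noise statistically harmless, but would also reveal the direction. The chain formed by the node's children hides the wall.

**Parameters.** For $k\ge1$ put
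$$N_{k+1}=\big\lceil2N_k^{1-1/\sqrt2}\big\rceil,\qquad\gamma_k=\frac1{6\sqrt{N_k}},\qquad h_k=24N_{k+1},\qquad\sigma_k^2=\frac{2^{-k}n'}{4h_k^2}.$$
Let $t_0=10^{-5}n'N_1^{\sqrt2}$ and $t_k=t_{k-1}/N_k$. Let $D\ge1$ be the first index with $t_D\le1$. It exists because $N_k\ge2$ for $k\ge2$.

Since $N_{k+1}^{\sqrt2}\ge2N_k^{\sqrt2-1}$, induction gives $t_k\le10^{-5}\,2^{1-k}n'N_k^{\sqrt2-1}$. Also $N_{k+1}^2\le9N_k^{2-\sqrt2}$. Hence
$$\frac{t_k(2\gamma_k)^2}{\sigma_k^2}=\frac{256\cdot2^k\,t_kN_{k+1}^2}{n'N_k}\le4608\cdot10^{-5}<\frac1{16}.\tag{11}$$
Since $t_0\ge c\,\varepsilon^2\kappa^{1/\sqrt2}n$, it suffices to treat algorithms with $T<t_0$ queries.

**The objective.** Take an ordered tree of depth $D$ in which each node of depth $k-1$ has $N_k$ children. Let $V$ be the number of non-root nodes, and let $\delta=1/(10V)$. Call a node *inner* if it is neither the root nor a leaf.

Each non-root node $v$ receives a matrix $U_v\in\mathbb R^{d\times m}$ and a unit vector $u_v\in\mathbb R^m$. The columns of all the $U_v$ together form a uniformly random orthonormal system. The $u_v$ are uniform, and independent of each other and of this system. We will take $m$ large and then $d$ large. Write
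$$x_v=U_v^\top x,\qquad\phi_v(x)=2\langle u_v,x_v\rangle-\|x_v\|.$$
We call $x_v$ *block* $v$ of $x$. The function $\phi_v$ is concave, positively homogeneous and $3$-Lipschitz.

Let $v$ have depth $k<D$ and children $v1,\dots,vN$, where $N=N_{k+1}$. Put $\gamma=\gamma_{k+1}$ and $a_j=(1+6\gamma^2)^{N+1-j}$, so that $1=a_{N+1}\le a_j\le e^{1/6}$. Put $\nu_v(x)=\|x_v\|/h_k$, except that $\nu_v\equiv1$ at the root. Define the *link* of each child and, if $v$ is inner, the *wall* of $v$:
$$\ell_{vj}(x)=a_j\nu_v(x)-\gamma\phi_{vj}(x)-j\delta,\qquad\omega_v(x)=\frac{\mathrm{dist}(x_v,\mathbb Ru_v)}{h_k}-N\delta.$$
Let $r_v=\max\{0,\omega_v,\ell_{v1},\dots,\ell_{vN}\}$, omitting $\omega_v$ at the root. Finally, define
$$g_0=\Big(1+\sum_vr_v^2\Big)^{1/2},\qquad g(x)=\max\{g_0(x),\ 2\|x\|-2R\},$$
and let $f$ be given by (10).

The functions $g_0$ and $g$ are convex. A displacement $z$ changes $r_v$ by at most $\frac12\|z_v\|+\frac12\max_j\|z_{vj}\|$, with the first term absent at the root. So $g_0$ is $1$-Lipschitz.

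Put $b_1=2/\gamma_1$ and $b_{k+1}=2b_k/(h_k\gamma_{k+1})$. Let $x^\circ=\sum_vb_{|v|}U_vu_v$, where $|v|$ is the depth of $v$. All links and walls are nonpositive at $x^\circ$. The depth-one part of $x^\circ$ has norm $12N_1$, and this norm halves with each further level. So $\|x^\circ\|\le R$ and $g(x^\circ)=1$. Hence
$$1\le f(w^*)\le1.05,\qquad f(0)\le(1+e^{1/3})^{1/2}<2.\tag{12}$$

**The oracle.** Order the nodes of each depth from left to right. At a query $x$, and for each depth $1\le k<D$, select the last node $v$ of depth $k$ with $[\nabla F(x)]_v\notin\mathbb Rx_v$, if there is one. Add independent noise $N(0,\sigma_k^2I_m/m)$ in each selected block. The covariance then depends only on the problem and on $x$.

These covariances lie in the convex set $\mathcal S$ of matrices $\sum_{v\text{ inner}}\pi_v\sigma_{|v|}^2U_vU_v^\top/m$, where $\pi_v\ge0$ and the $\pi_v$ sum to at most $1$ at each depth.

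**The statistical rate.** Define $A\succeq0$ by $\|x\|_A^2=\sum_{v\text{ inner}}\mathrm{dist}(x_v,\mathbb Ru_v)^2/h_{|v|}^2$. The walls give $g_0(x)\ge\|x\|_A-V\delta$, so
$$f(x)\ge\|x\|_A-0.6+\tfrac\mu2\|x\|^2.\tag{13}$$

For $\Sigma\in\mathcal S$, a vector $\xi\sim N(0,\Sigma/n')$ has blocks $\sqrt{\pi_v2^{-|v|}}\,Z_v/(2h_{|v|})$, with $Z_v\sim N(0,I_m/m)$. Form $\xi'$ by truncating each $Z_v$ as in (3), using the subspace $u_v^\perp$. Then $\sum_vh_{|v|}^2\|\xi'_v\|^2\le1$, so $|\langle\xi',x\rangle|\le\|x\|_A$ for all $x$. By (2), (12) and (13),
$$\mathbb E\psi(\xi)\le1.65+\mathbb E\|\xi-\xi'\|^2/(2\mu).$$
Thus $\mathcal R_{n'}\le2$ for large $m$, and every problem in the family is $(n,\varepsilon)$-normalized.

**A timetable.** Let $x^0,\dots,x^{T-1}$ be the queries and $x^T$ the output. Partition $[0,t_0)$ into half-open intervals of length $t_k$, and assign them in order to the nodes of depth $k$. These partitions are nested. At time $t$, a node is *past*, *active* or *future* according as its interval precedes, contains or follows $t$. The active nodes form a path from the root to a leaf.

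Define $r_v^t,g_0^t,g^t,F^t$ by deleting the links of future nodes and the walls of active and future nodes. Then $g^t\le g$, and $g^t$ does not involve $U_v$ or $u_v$ for any future $v$.

Call $x$ *uninformed at time $t$* if both of the following hold:

- $|\langle u_v,x_v\rangle|\le\|x_v\|/2$ for every active non-root $v$;
- $\|x_v\|\le\delta\|x\|/(3R+3)$ for every future $v$.

**Lemma 9.** *Let $p$ be the proximal point of $g^t$ at $x$.*

1. *If $v$ is future, then $p_v=\vartheta x_v$ for some $\vartheta\in[0,1]$.*
2. *If $v$ is active with parent $v'$, then $p_v=\vartheta(x_v+2\gamma_{|v|}\lambda u_v)$ for some $\vartheta\in[0,1]$ and $0\le\lambda\le\min\{1,r^t_{v'}(p)\}$.*
3. *If $x$ is uninformed at time $t$, then $\nabla F(x)=\nabla F^t(x)$ and $F(x)\ge4/3$.*

*Proof.* By the chain rule for subgradients,
$$x-p=s\sum_v\frac{r_v^t(p)}{g_0^t(p)}\,G^{(v)}+s'p,\qquad G^{(v)}\in\partial r_v^t(p),\quad s\in[0,1],\quad s'\ge0.$$
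Only the last term affects a future block, which proves (1).

An active block $v$ enters $g_0^t$ only through $\ell_v$ and through nonnegative multiples of $\|x_v\|$. Hence
$$x_v+2\gamma_{|v|}\lambda u_v\in(1+s')p_v+s''\,\partial\|p_v\|,$$
with $s''\ge0$ and $0\le\lambda\le r^t_{v'}(p)/g^t_0(p)$. This relation makes $p_v$ a radial shrinkage of the left side, which proves (2).

For (3), it suffices to show that $g(p)=g^t(p)\ge4/3$. Since $g\ge g^t$, the point $p$ is then also the proximal point of $g$.

If $\|p\|\ge3R+1$, then $g_0(p)\le1+R+\|p\|\le2\|p\|-2R$, and the claim follows. Otherwise $\|x\|\le3R+3$, because $g^t$ is $2$-Lipschitz. Then $\|p_v\|\le\delta$ for all future $v$. This gives $r_v(p)=0$ for every future inner node $v$.

Now let $v$ be active with active child $vj$, and put $r=r_v^t(p)$. We have $\phi_{vj}(x)\le0$, so (2) gives $\phi_{vj}(p)\le6\gamma r$. From $r\ge\ell_{vj}(p)$ we get $a_j\nu_v(p)\le(1+6\gamma^2)r+j\delta$. Therefore
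$$a_{j+1}\nu_v(p)\le r+j\delta.\tag{14}$$
By (14), the deleted terms satisfy
$$\ell_{vi}(p)\le a_{j+1}\nu_v(p)+\delta/2-i\delta\le r\quad(i>j),\qquad\omega_v(p)\le\nu_v(p)-N\delta\le r.$$
Thus $g(p)=g^t(p)$. At the root, (14) gives $r\ge0.9$, so $g(p)\ge\sqrt{1.81}>4/3$. $\square$

**All queries are uninformed.** Consider the *ideal run*, in which the oracle at time $t$ uses $F^t$ in place of $F$, both for the gradient and for selecting the noisy blocks. By Lemma 9(3), the real and ideal runs can be coupled to agree as long as the ideal queries are uninformed. We show that $x^0,\dots,x^T$ are all uninformed in the ideal run with probability at least $0.9$.

*Future nodes.* By Lemma 9(1), a future block is never selected for noise. Condition on the algorithm's randomness, on the standard Gaussians used by the oracle, and on the pairs $(U_v,u_v)$ that are past or active at time $t$. This determines $x^t$. Each future $U_v$ remains uniform in a subspace of dimension at least $d-mV$, so
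$$\mathbb E\|x^t_v\|^2\le\frac{m}{d-mV}\|x^t\|^2.$$
By Markov's inequality, the condition for $v$ at time $t$ fails with probability tending to $0$ as $d\to\infty$.

*Active nodes.* Fix $v$ of depth $k\ge1$. Condition on all the matrices $U$ and on all the secret vectors except $u_v$. Answers given before the interval of $v$ do not depend on $u_v$.

During that interval, let $\zeta$ be the component of $[\nabla F^t(x)]_v$ orthogonal to $x_v$. Lemma 9(2) gives $\|\zeta\|\le2\gamma_k$.

Let $O$ be an orthogonal map of $\mathbb R^m$ that fixes $x_v$. Replacing $u_v$ by $Ou_v$ applies $O$ to block $v$ of the proximal point and changes nothing else. Hence $\nabla F^t(x)-U_v\zeta$ and $\|\zeta\|$ depend on $u_v$ only through $\langle u_v,x_v\rangle$. The same is then true of the selection of noisy blocks. If $\zeta\ne0$, then block $v$ is selected, because all later nodes of depth $k$ are future.

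Each ideal answer can therefore be simulated from $\langle u_v,x_v\rangle$ and $\zeta+N(0,\sigma_k^2I_m/m)$. At most $\lceil t_k\rceil-1$ answers in the interval precede its last point $x^t$; for a leaf there are none. By (11), Lemma 8 applies with $\beta=1/2$ and $\Gamma=2\gamma_k$. So the condition for $v$ fails during its interval with probability tending to $0$ as $m\to\infty$.

The numbers $V$ and $t_0$ do not depend on $m$ or $d$, and both estimates are uniform over algorithms. A union bound gives probability at least $0.9$ for large $m$ and then large $d$. By Lemma 9(3) and (12), the expected error is at least $0.9\,(4/3-1.05)>1/4$. This proves Theorem 5. $\square$

**Remark 10.** Let $B=A+\mu I$. By (12) and (13), $\|w^*\|_B=O(1)$. For $m\ge1/\mu$, every $\Sigma\in\mathcal S$ has $\mathrm{tr}(B^{-1}\Sigma)\le n'$. Also, $f$ is $\kappa$-smooth in the norm $\|\cdot\|_B$. Averaged SGD with smoothness $L$, initial distance $\rho$ and variance $\sigma^2$ has error $O(L\rho^2/T+\sigma\rho/\sqrt T)$ (Lan, 2012). With the preconditioner $B^{-1}$ this is $O(\kappa/T+\sqrt{n'/T})$, which is $O(\varepsilon)$ for $T\ge n+\kappa/\varepsilon$.

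### C.2 PROOF OF THEOREM 6

**The problem.** Let $N=N_1$, $\gamma=1/(6\sqrt N)$ and $\delta=\gamma/(100N)$. Let $u_1,\dots,u_N$ be a uniformly random orthonormal system in $\mathbb R^d$, with $d$ large. Let $P_j$ project onto the orthogonal complement of $u_1,\dots,u_j$. Define
$$W^j(x)=\max\{\langle y,x\rangle:\ \|y\|\le1,\ |\langle y,u_i\rangle|\le\delta\text{ for }i\le j\},$$
$$\ell_i(x)=1-\frac i{2N}-\gamma\langle u_i,x\rangle,\qquad g^j=\max\{W^j,\ell_1,\dots,\ell_j\}.$$
Let $f$ be given by (10) with $g=g^N$, and let $F^j$ be the Moreau envelope of $g^j$. The noise is $N(0,n'I_d/(4d))$ at every point.

The point $x^\circ=\gamma^{-1}\sum_iu_i$ has $\|x^\circ\|\le R$ and $g(x^\circ)\le0.01$. Hence $0\le f(w^*)\le0.06$, while $f(0)\le1$. Since $W^j(x)\ge\|P_jx\|$,
$$f(x)\ge\|P_Nx\|-\tfrac12+\tfrac\mu2\|x\|^2.$$
By (2), and (3) with the range of $P_N$, we get $\mathcal R_{n'}\le1$ for large $d$. So the problem is $(n,\varepsilon)$-normalized.

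Call $x$ *uninformed at stage $j$* if $|\langle u_j,x\rangle|\le\gamma\|P_{j-1}x\|$ and $|\langle u_i,x\rangle|\le\delta\|P_jx\|$ for all $i>j$.

**Claim 1.** *If $x$ is uninformed at stage $j$, then $\nabla F(x)=\nabla F^j(x)$ and $F(x)\ge0.36$.*

*Proof.* Let $p$ be the proximal point of $g^j$ at $x$. Then $x-p=\lambda_0y-\gamma\sum_{i\le j}\lambda_iu_i$. Here $y$ attains $W^j(p)$, and the $\lambda_i$ are convex weights on the terms attaining $g^j(p)$.

Both $P_jp$ and $P_jy$ can be taken to be nonnegative multiples of $P_jx$. If $P_jp\ne0$, this follows from the optimality of $y$. If $P_jp=0$ and $\lambda_0>0$, it follows from $P_jx=\lambda_0P_jy$. In the remaining case, choose $y$ with $P_jy=0$.

It follows that $|\langle y,u_i\rangle|\le\delta$ for $i>j$. Hence $W^N(p)=W^j(p)$ and $y\in\partial W^N(p)$. It also follows that, for $i>j$,
$$\ell_i(p)\le1-\frac{j+1}{2N}+\gamma\delta\|P_jp\|.$$

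If $\|P_jp\|\ge2$, this is at most $W^j(p)$, and $g^j(p)\ge2$. Otherwise $\|P_jx\|\le3$, so $\|P_{j-1}x\|\le4$ and $\langle u_j,p\rangle\le5\gamma$. Then
$$\ell_j(p)\ge1-\frac j{2N}-5\gamma^2\ge0.36,$$
and $\ell_j(p)\ge\ell_i(p)$ because $7\gamma^2\le1/(2N)$.

In both cases $g(p)=g^j(p)\ge0.36$ and $x-p\in\partial g(p)$. $\square$

Let $T<Nn'/128$, and divide time into $N$ stages of length $n'/128$. In the ideal run, stage $j$ uses $F^j$ in place of $F$. Queries in stage $j$ then depend on the system only through $u_1,\dots,u_j$. As before, their conditions for $i>j$ fail with probability tending to $0$ as $d\to\infty$.

For the condition on $u_j$, fix $u_1,\dots,u_{j-1}$ and work in their orthogonal complement, which has dimension $m\ge d/2$. Let $\zeta$ be the component of $P_{j-1}\nabla F^j(x)$ orthogonal to $P_{j-1}x$. By rotational symmetry, $\nabla F^j(x)-\zeta$ depends on $u_j$ only through $\langle u_j,x\rangle$.

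The vector $P_{j-1}\nabla F^j(x)$ is the sum of a multiple of $u_j$ of length at most $\gamma$ and a multiple of $P_jx$ of length at most $1$. While $|\langle u_j,x\rangle|\le\gamma\|P_{j-1}x\|$, the angle between $P_jx$ and $P_{j-1}x$ has sine at most $\gamma$. So $\|\zeta\|\le2\gamma$ until the first hit. Lemma 8 applies with $\beta=\gamma$, $\Gamma=2\gamma$, $\sigma^2\ge n'/8$ and $t\le n'/128$.

For large $d$, all queries and the output are therefore uninformed with probability at least $0.9$. By Claim 1, the real run then agrees with the ideal one. The expected error is at least $0.9\,(0.36-0.06)>1/4$. $\square$
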